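# Age-Limited Singular Value Maximization Identifies a Spurious Oscillator under Gaussian Input and Output Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the long-time limit of a double-integral concurrent learning estimator for second-order linear systems is determined. The signals are bounded, and the position and input measurements carry independent Gaussian noise with finite correlation time. The history stack starts from generic data and is updated by singular value maximization. The recorder pauses after each replacement and keeps no entry for more than a fixed, arbitrarily large, number of replacements. For every positive noise level $\sigma$, the estimate converges almost surely to an undamped oscillator that depends only on the integration windows and the noise correlation, and not on the plant. From an exact initial stack, the transition takes time $\exp(\Theta(\sigma^{-2}))$. An approximate counterpart is obtained for stable feedback loops in which position noise reaches every regressor direction. Without the age limit, the same limit is reached unless the number of replacements grows polynomially along a sequence of times, an alternative that is not excluded here.

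## I. Introduction

Online estimators are often expected to run unattended for as long as the plant operates. Concurrent learning (CL) is attractive in this role because it replaces persistent excitation with a finite history stack of recorded data (cf. [2]). The stack is commonly maintained by singular value maximization [3], in which a new data point is admitted only if it raises the minimum eigenvalue of the information matrix. Integral CL removes the need for state derivatives [4]. The method in [1] also removes the need for velocity measurements, by integrating a second-order system over two windows. It is tested there with Gaussian noise, and the analysis under noise is left open.

Robustness of CL to bounded noise is established in [5], and ultimate bounds in terms of the errors in the stored data are derived in results such as [6] and [7]. However, the recorder selects data by inspecting the noisy regressor, and Gaussian noise eventually exceeds every bound. Hence, these results do not address a basic question: *which model does the estimator settle on if the recorder is left on?*

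Several known facts suggest that the noise should matter. Noisy regressors bias least squares [8], although under adequate excitation this bias vanishes with the noise variance. Selection of extreme points attracts outliers [9], [10], and high excursions of a Gaussian process follow its own regression function [11].

These facts do not determine the limit, because the recorder may never reach the extremes. It changes one entry at a time, no single change can raise a repeated minimum eigenvalue, and exchange methods for this criterion can stall (cf. [12]). The convergence theory for streaming designs in [13] requires a differentiable criterion and a growing sample. To the best of the author's knowledge, the limit has not been determined for a fixed-size stack.

In this paper, stalling is ruled out for recorders with a pause and an age limit, started from a generic stack. For bounded signals and Gaussian input and position noise with finite correlation time, the identified model converges to $\ddot p=-\omega_*^2p$. For windows $T_1\ge T_2$ and wideband noise, the frequency approaches

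$$\omega_*^2=\frac{6}{T_2(3T_1-T_2)}.\tag{1}$$

Meanwhile, the minimum eigenvalue, which is the usual certificate of data quality, tends to infinity. The main technical observation is that the length of an accepted regressor remains random even when its direction is tightly constrained. When the stack is ordered by age, this prevents spectral degeneracy from accumulating.

Sections II and III describe the data and the estimator. A single replacement is analyzed in Section IV, and convergence is established in Section V. The limiting models are computed in Section VI. Section VII discusses the remaining cases.

## II. Error System under Measurement Noise

Consider the system

$$\ddot p=A_1p+A_2\dot p+Bu,\qquad p\in\mathbb R^n,\quad u\in\mathbb R^m.$$

Let $\phi\triangleq\mathbf 1_{[0,T_1]}*\mathbf 1_{[0,T_2]}$. The signals used in [1] are $F=\phi*p$, $G=\phi'*p$, $U=\phi*u$, and

$$f(t)=p(t)-p(t-T_1)-p(t-T_2)+p(t-T_1-T_2).$$

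They satisfy $f=\Theta g$, where $\Theta\triangleq[A_1\ A_2\ B]$ and $g\triangleq(F,G,U)\in\mathbb R^d$. If $B$ is known, $f$ is replaced by $f-BU$, $g$ by $(F,G)$, and $\Theta$ by $[A_1\ A_2]$. In both cases $d\ge2$.

Let $z_k=(g_k,f_k)$ be the candidate data point computed from the *measured* signals at time $k\Delta$, where $\Delta>0$. Let $\{\mathcal A_k\}$ be the underlying filtration.

**Assumption 1.** There exist $W\in\mathbb N$ and $\sigma>0$ such that, for $k\ge W$,

$$z_k=s_k+\sigma\xi_k.$$

Here $s_k$ is $\mathcal A_{k-W}$-measurable, and $\xi_k\sim\mathcal N(0,\Sigma)$ is $\mathcal A_k$-measurable and independent of $\mathcal A_{k-W}$. The regressor block $\Sigma_{gg}$ of $\Sigma$ is positive definite.

The assumption allows overlapping windows, and it is verified for two sensor models in Section VI. Define

$$\Theta_*\triangleq\Sigma_{fg}\Sigma_{gg}^{-1},\qquad \gamma\triangleq\sqrt{\lambda_{\min}(\Sigma_{gg})},\qquad c_*\triangleq\sqrt{1+\|\Theta_*\|^2}.$$

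The matrix $\Theta_*$ is the model that best fits the noise alone. The residual $\varepsilon_k\triangleq\xi_k^f-\Theta_*\xi_k^g$ is Gaussian and independent of $\xi_k^g$.

## III. Parameter Estimator and Data Recorder

The history stack has $M\ge d$ entries $(\bar g_j,\bar f_j)$ and is full at $t=0$. Let $\mathcal G_j=(\bar g_j\otimes I_n)^T$ and $\hat\theta=\operatorname{vec}\hat\Theta$. The update laws of [1] are

$$\dot{\hat\theta}=k_\theta\Gamma\sum_j\mathcal G_j^T(\bar f_j-\mathcal G_j\hat\theta),\qquad \dot\Gamma=\beta_1\Gamma-k_\theta\Gamma\sum_j\mathcal G_j^T\mathcal G_j\,\Gamma,\tag{2}$$

where $k_\theta,\beta_1>0$ and $\Gamma(0)\succ0$. The state observer of [1] does not enter (2).

The information matrix is $S\otimes I_n$, where $S\triangleq\sum_j\bar g_j\bar g_j^T$. Eigenvalues are numbered in increasing order, and $\lambda\triangleq\lambda_1(S)$. The *acceptance region* and the *room* of entry $j$ are

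$$R_j\triangleq\{x:\lambda_1(S-\bar g_j\bar g_j^T+xx^T)>\lambda\},\qquad \kappa_j\triangleq\lambda_2(S-\bar g_j\bar g_j^T)-\lambda.$$

By interlacing, $\kappa_j\ge0$, and overwriting entry $j$ raises $\lambda$ by at most $\kappa_j$.

**Definition 1.** A *recorder* operates as follows. At $k=0$ and after each replacement, it fixes a nonempty set $J$ of eligible entries and skips the next $W-1$ candidates. The first subsequent candidate with $g_k\in R_j$ for some $j\in J$ overwrites one such entry. All choices may depend on past and present data.

A recorder has *age limit* $L$ if any $L$ consecutive replacements overwrite every entry. It is *unrestricted* if all entries are always eligible.

Every recorder obeys the acceptance test in [1]. For example, a recorder may perform the best swap, except that only an oldest entry is eligible whenever some entry has survived $L-M$ replacements. This recorder has age limit $L$. It is cyclic for $L=M$, and it agrees with the unrestricted best-swap recorder for the first $L-M$ replacements. A similar pause follows purging in [7], and old entries are preferentially overwritten in [14].

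**Assumption 2.** The initial stack is $\mathcal A_0$-measurable and has a positive *margin*. The margin is the minimum of $\lambda$, the rooms $\kappa_j$, and the distances between positive eigenvalues, counted with multiplicity, of each partial sum $\sum_{j\in T}\bar g_j\bar g_j^T$.

The margin vanishes only on a Lebesgue-null set of stacks, contained in the zero sets of finitely many nonzero determinants, resultants, and discriminants. In particular, the initial stack may consist of noise-free data.

## IV. Analysis of a Single Replacement

The acceptance test is invariant under scaling of the data. Hence, $\sigma=1$ is assumed in Lemmas 1–5. Fix a horizon $N$, and let

$$\ell\triangleq\log N,\qquad\mathbb B\triangleq\{x\in\mathbb R^d:\|x\|\le\ell\}.$$

Positive constants $c$ and $C$ depend only on $M$, $W$, $\Sigma$, and the age limit, if there is one. They may change from line to line. The horizon is assumed to be large in terms of the same quantities, so that constant factors can be absorbed into powers of $\ell$. In this section, the stored regressors lie in $\mathbb B$.

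Two elementary facts are needed. First, let $v$ be a unit eigenvector of $S$ for $\lambda$, and let $e$ be a unit vector with $\bar g_j\in\mathbb Re$. Every unit vector $x\perp e$ satisfies $(v^Tx)^2\le1-(v^Te)^2$. Hence, the Courant–Fischer theorem, applied to $e^\perp$, yields

$$\kappa_j\ge(\lambda_2(S)-\lambda)(v^Te)^2.\tag{3}$$

Second, suppose that $\kappa_j>0$, and let $D\triangleq S-\bar g_j\bar g_j^T-\lambda I$. Its eigenvalues satisfy $-\lambda\le\alpha_1\le0<\alpha_2=\kappa_j\le\dots\le\alpha_d$. The matrix $D+xx^T$ is positive definite exactly when its determinant is positive. Hence, in an orthonormal eigenbasis of $D$,

$$R_j=\Big\{x:\ x_1^2>|\alpha_1|\Big(1+\sum_{l\ge2}\frac{x_l^2}{\alpha_l}\Big)\Big\}.\tag{4}$$

Thus, $R_j$ is a union of two open convex sets, and it is closed under multiplication by scalars larger than one.

The following lemma bounds the Gaussian mass of $R_j$ and of its subsets. Part (c) is an elementary form of spectral averaging over a rank-one coupling (cf. [15]). Its constant does not depend on how thin $R_j$ is.

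**Lemma 1.** *Let $\mu=\mathcal N(s,\Sigma_{gg})$ with $\|s\|\le\ell$, and let $\kappa\triangleq\min\{\kappa_j,1\}>0$. Then:*

*(a) $\mu(R_j)\ge(\kappa/\ell)^C\exp\big(-(\sqrt\lambda+\|s\|)^2/2\gamma^2\big)$.*

*(b) $\mu(E)\le(\ell/\kappa)^C\operatorname{vol}(E)\,\mu(R_j)$ for every Borel set $E\subset R_j$.*

*(c) For every $a\in\mathbb R$, quadratic form $q$, and $\delta>0$,*
$$\mu\{x\in R_j\cap\mathbb B:\ |a+q(x)|<\delta|a|\}\le C\ell^2\delta\,\mu(R_j).$$

*Proof:* Let $x^*$ maximize the density $\varphi$ of $\mu$ over the closure of $R_j$. The closure contains $(\sqrt{|\alpha_1|},0,\dots,0)$. Therefore,

$$\varphi(x^*)\ge c\exp\big(-(\sqrt\lambda+\|s\|)^2/2\gamma^2\big),\qquad\|x^*\|\le C\ell.$$

By (4), the two halves of $R_j$ contain the balls of radius $\sqrt\kappa$ centered at $(\pm(\sqrt{2\lambda}+2),0,\dots,0)$. Select a half whose closure contains $x^*$, and contract its ball toward $x^*$ by the factor $\ell^{-2}$. By convexity, the image lies in $R_j$, within distance $C/\ell$ of $x^*$. Since $\|\nabla\log\varphi\|\le C\ell$ in this neighborhood,

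$$\mu(R_j)\ge c(\sqrt\kappa\,\ell^{-2})^d\varphi(x^*).$$

This proves (a). Since $\mu(E)\le\varphi(x^*)\operatorname{vol}(E)$, it also proves (b).

For (c), it can be assumed that $\delta\le\ell^{-2}$. On a ray $x=\exp(\tau)e$, the inequality $|a+q(x)|<\delta|a|$ confines $\tau$ to an interval of length at most $2\delta$. If the set in (c) meets the ray at $\tau_0$, then the segment $\tau\in[\tau_0,\tau_0+\ell^{-2}]$ lies in $R_j$.

For $|\tau-\tau_0|\le2\ell^{-2}$, the radial density $\exp(d\tau)\varphi(\exp(\tau)e)$ has logarithmic derivative bounded by $C\ell^2$. Hence, it varies by a bounded factor. Comparison of the two intervals and integration over $e$ yield (c). ∎

The next lemma shows that a replacement rarely leaves any entry with very little room.

**Lemma 2.** *In the setting of Lemma 1, let $0<\delta<1$. There is a set $E_j\subset R_j$ with $\mu(E_j)\le\delta\mu(R_j)$ such that, if entry $j$ is overwritten by $x\in(R_j\cap\mathbb B)\setminus E_j$, every room of the new stack is at least $(\kappa\delta/\ell)^{C_0}$, where $C_0$ is a constant.*

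*Proof:* Fix $0<\epsilon\le\ell^{-2}$. Discard from $R_j\cap\mathbb B$ the points with $|x_1|<\epsilon$ or $|x_2|<\epsilon$. For a remaining point, let $\eta=\eta(x)\triangleq\lambda_1(D+xx^T)>0$. The Rayleigh quotient at $(x_2,-x_1,0,\dots,0)$ gives

$$\alpha_2-\eta\ge\kappa\epsilon^2/\ell^2.\tag{5}$$

Hence, $D-\eta I$ has negative determinant. Let $Q=Q(x)$ be its inverse. Since $D-\eta I+xx^T$ is singular, $x^TQx=-1$. That is,

$$\frac{x_1^2}{\eta-\alpha_1}=1+\sum_{l\ge2}\frac{x_l^2}{\alpha_l-\eta}\le\frac{2\ell^4}{\kappa\epsilon^2}.$$

Together with (5), this yields $\|Q\|\le2\ell^4/(\kappa\epsilon^4)$. Furthermore, $v=Qx/\|Qx\|$ is an eigenvector for the minimum eigenvalue of the new stack.

For each of the other stored regressors, let $e$ be a unit vector parallel to it, and discard also the points with $|e^TQx|<\epsilon$. Suppose that $x$ and $x'=x+te$ are both discarded for this $e$. Label them so that $\eta(x')\ge\eta(x)$, and evaluate $\eta$ and $Q$ at $x$. Then $D-\eta I+x'x'^T\succeq0$, and the sign of its determinant gives $x'^TQx'\le-1$. Therefore,

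$$t^2e^TQe\le2|t|\epsilon.$$

The positive semidefinite matrix $D-\eta I+2xx^T$ has norm at most $C\ell^2$ and inverse $Q+2Qxx^TQ$. Hence,

$$e^TQe\ge c\ell^{-2}-2\epsilon^2\ge c\ell^{-2}/2,$$

and $|t|\le C\ell^2\epsilon$. By Fubini's theorem, the set $E_j$ of all discarded points has volume at most $\ell^C\epsilon$. By Lemma 1(b), the choice $\epsilon=\delta(\kappa/\ell)^C$, with $C$ large, ensures $\mu(E_j)\le\delta\mu(R_j)$.

For a retained point, the new room of entry $j$ is $\alpha_2-\eta$. By interlacing, the new gap $\lambda_2-\lambda_1$ is at least as large. For every other entry, $|v^Te|\ge\epsilon/(\ell\|Q\|)$. The claim follows from (3) and (5). ∎

For a subset $T$ of the stack, let

$$\chi_T(\zeta)\triangleq\det\Big(\sum_{j\in T}\bar g_j\bar g_j^T-\zeta I\Big),$$

and let $\chi_{T,x}$ denote the same polynomial with $xx^T$ added to the sum.

**Definition 2.** The replacement of entry $j$ by candidate $k$, with $x=g_k$, is *$\delta$-regular* if the following hold, where $T$, $\lambda$, and $\kappa_j$ refer to the stack just before the replacement:

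- (P1) $|\chi_{T,x}(\lambda)|\ge\delta|\chi_T(\lambda)|$ for every $T$.
- (P2) $|\chi_{T,x}'(\zeta)|\ge\delta|\chi_T'(\zeta)|$ for every $T$ and every root $\zeta$ of $\chi_T$.
- (P3) Every room of the new stack is at least $(\delta\min\{\kappa_j,1\}/\ell)^{C_0}$.
- (P4) $\|\varepsilon_k\|\le C_1\sqrt{\log(2/\delta)}$.

The constant $C_1$ is selected so that, for fixed $k$, (P4) fails with probability at most $\delta$. All four properties become weaker as $\delta$ decreases.

A replacement is called *bounded* if $\|s_k\|\le\ell$ and both the stored and the new regressors lie in $\mathbb B$. Let $\tau_i$ be the candidate index of the $i$-th replacement, with $\tau_0=0$.

**Lemma 3.** *Given $\mathcal A_{\tau_{i-1}}$, the probability that the $i$-th replacement occurs, is bounded, and is not $\delta$-regular is at most $C\ell^2\delta$.*

*Proof:* Condition on $\mathcal A_{\tau_{i-1}}$. This fixes the stack and $R\triangleq\bigcup_{j\in J}R_j$. For $k\ge\tau_{i-1}+W$, let $X_k$ be the event that $z_k$ admits a bounded replacement in this stack that is not $\delta$-regular.

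Given $\mathcal A_{k-W}$, the regressor $g_k$ has law $\mathcal N(s_k^g,\Sigma_{gg})$ and is independent of $\varepsilon_k$. For fixed $\zeta$, both $\chi_{T,x}(\zeta)-\chi_T(\zeta)$ and its $\zeta$-derivative are quadratic forms in $x$. Hence, Lemma 1(c), Lemma 2, and a finite union bound yield

$$\mathbb P(X_k\mid\mathcal A_{k-W})\le C\ell^2\delta\,\mathbb P(g_k\in R\mid\mathcal A_{k-W}).$$

Since $\{\tau_i>k-W\}\in\mathcal A_{k-W}$, the probability in question is at most

$$\sum_k\mathbb P(\tau_i>k-W,\ X_k)\le C\ell^2\delta\sum_k\mathbb P(\tau_i>k-W,\ g_k\in R).$$

The last event implies $k-W<\tau_i\le k$. Therefore, the last sum is at most $W$. ∎

## V. Convergence Analysis

The following deterministic lemma uses the age ordering. Its bounds do not deteriorate with the number of past replacements.

**Lemma 4.** *Let $0<\delta<1$. Suppose that the initial margin is at least $1/\ell$ and that all regressors stored so far lie in $\mathbb B$.*

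*(a) A run of consecutive $\delta$-regular replacements that overwrites every entry raises $\lambda$ by at least $(\delta/\ell)^C$.*

*(b) If the recorder has an age limit or is unrestricted, and all replacements so far are $\delta$-regular, then some eligible entry has room at least $(\delta/\ell)^C$.*

*Proof:* (a) Let $\lambda'$ be the final value of $\lambda$, and let $\eta$ be its increase during the run. Order the final entries by time of insertion, and let $\chi_i$ be the polynomial of the first $i$ of them. On $[0,M\ell^2]$, these polynomials have Lipschitz constant at most $\Lambda=C\ell^{2d}$.

When the $i$-th entry was inserted, the first $i-1$ were present and $\lambda$ belonged to $[\lambda'-\eta,\lambda']$. Hence, (P1) gives

$$|\chi_{i-1}(\lambda')|\le\delta^{-1}\big(|\chi_i(\lambda')|+2\Lambda\eta\big).$$

Since $\chi_M(\lambda')=0$ and $|\chi_0(\lambda')|=\lambda'^d\ge\ell^{-d}$, iteration yields $\ell^{-d}\le2M\Lambda\delta^{-M}\eta$.

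(b) Suppose first that the recorder has age limit $L$. If at least $L$ replacements have occurred, then by (a), one of the last $L$ raised $\lambda$ by at least $(\delta/\ell)^C$. The entry that it overwrote had at least this much room. Application of (P3) to that replacement and to the later ones, at most $L$ in total, bounds every current room from below by $(\delta/\ell)^C$. If fewer than $L$ replacements have occurred, the same argument starts from the initial margin.

Suppose next that the recorder is unrestricted. Let $T_{(0)}$ be the possibly empty set of surviving initial entries. Add the other current entries in order of insertion to obtain $T_{(0)}\subset\dots\subset T_{(r)}$, where $r\le M$. Let $\chi_i$ be the polynomial of $T_{(i)}$. Let $\eta_i$ be the smallest number such that $\chi_i$ has two roots, counted with multiplicity, within $\eta_i$ of the current $\lambda$. Then $\eta_r=\lambda_2(S)-\lambda$, and the initial margin gives $\eta_0\ge1/(2\ell)$.

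By interlacing, $\chi_{i-1}$ has a root $\zeta$ within $\eta_i$ of $\lambda$. Two roots of $\chi_i$ lie within $2\eta_i$ of $\zeta$, so that $|\chi_i'(\zeta)|\le C\ell^{2d}\eta_i$. On the other hand, $|\chi_{i-1}'(\zeta)|$ is the product of the distances from $\zeta$ to the other $d-1$ roots of $\chi_{i-1}$. Hence, (P2) gives

$$\eta_{i-1}\le\eta_i+\big(C\ell^{2d}\eta_i/\delta\big)^{1/(d-1)}.$$

It follows that $\eta_r\ge(\delta/\ell)^C$. Finally, $\sum_j(v^T\bar g_j)^2=\lambda\ge1/\ell$, so some entry has $(v^Te)^2\ge1/(M\ell^3)$. The claim follows from (3). ∎

The next lemma converts the room estimate into growth of the minimum eigenvalue.

**Lemma 5.** *Let the recorder have an age limit or be unrestricted, and let $0\le b\le\ell/2$. Let $\Omega_N$ be the event that the initial margin is at least $1/\ell$, the initial entries have norm at most $b$, and $\|s_k\|\le b$ for $W\le k\le N$.*

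*Let $\nu$ be the number of replacements up to candidate $N$, let $\lambda^{(N)}$ be the resulting minimum eigenvalue, and let $Z\triangleq(\nu+1)\ell$. Outside an event of probability at most $C\ell^{-2}$, the following hold on $\Omega_N$:*

*(a) $\big(\sqrt{\lambda^{(N)}}+b\big)^2\ge2\gamma^2(\ell-C\log Z)$.*

*(b) Every entry stored up to candidate $N$ satisfies $\|\bar f-\Theta_*\bar g\|\le c_*b+C\sqrt{\log Z}$.*

*(c) If the recorder has an age limit, then $Z\le\ell^C$.*

*Proof:* Except with probability $CN\exp(-c\ell^2)$, $\|\xi_k\|\le\ell/2$ for all $k\le N$. On $\Omega_N$, the first $\nu$ replacements are then bounded. Apply Lemma 3 to the $i$-th replacement with $\delta=i^{-2}\ell^{-4}$, and sum over $i$. Except with probability $C\ell^{-2}$, the first $\nu$ replacements are $Z^{-4}$-regular. Property (P4) gives (b).

For the stack after $i-1$ replacements, let $\pi_i$ be the infimum, over $\|s\|\le b$, of the $\mathcal N(s,\Sigma_{gg})$-measure of $R$. Lemmas 4(b) and 1(a) give, for $i\le\nu+1$,

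$$\pi_i\ge Z^{-C}\exp\Big(-\big(\sqrt{\lambda^{(N)}}+b\big)^2/2\gamma^2\Big).\tag{6}$$

Whenever $\pi_i>0$, let $n_i\triangleq\lceil i\ell/\pi_i\rceil$, and consider the candidates $\tau_{i-1}+W,\dots,\tau_{i-1}+n_iW$, spaced $W$ apart. By successive conditioning, the probability that all of them satisfy $\|s_k\|\le b$ and $g_k\notin R$ is at most $\exp(-i\ell)$. These probabilities sum to at most $2/N$. Outside the corresponding events,

$$N=\sum_{i=1}^{\nu+1}\big(\min\{\tau_i,N\}-\tau_{i-1}\big)\le W\sum_{i=1}^{\nu+1}n_i.$$

Substitution of (6) proves (a).

For (c), group the replacements into blocks of length $L$, and set $\delta=c/\ell^2$. Call a block defective if it contains a bounded replacement that is not $\delta$-regular. For small $c$, Lemma 3 bounds the conditional probability of this event by $1/4$. By the Azuma–Hoeffding inequality, at least half of the first $r$ blocks are not defective, except with probability $\exp(-r/32)$.

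If $\nu\ge Lr$, Lemma 4(a) then gives $\lambda^{(N)}\ge r\ell^{-C}$. Since $\lambda^{(N)}\le M\ell^2$, this is impossible for $r=\lceil\ell^{C+3}\rceil$. ∎

A Lyapunov-based argument transfers these estimates to the update law.

**Lemma 6.** *Let $\Theta'$ be any constant matrix, and let $\bar r(t)$ be the largest value of $\|\bar f-\Theta'\bar g\|$ among the entries stored during $[0,t]$. Let $\tilde\theta\triangleq\hat\theta-\operatorname{vec}\Theta'$ and $V\triangleq\tilde\theta^T\Gamma^{-1}\tilde\theta$. Then, for $t>0$,*

$$\|\hat\Theta(t)-\Theta'\|_F^2\le\frac{M\bar r(t)^2+(\beta_1/k_\theta)V(0)e^{-\beta_1t}}{(1-e^{-\beta_1t/2})\,\lambda(t/2)}.\tag{7}$$

*Proof:* By (2), $\frac{d}{dt}\Gamma^{-1}=-\beta_1\Gamma^{-1}+k_\theta S\otimes I_n$. Since $\lambda$ is nondecreasing,

$$\Gamma^{-1}(t)\succeq\frac{k_\theta}{\beta_1}(1-e^{-\beta_1t/2})\lambda(t/2)I.$$

With $r_j\triangleq\bar f_j-\Theta'\bar g_j$, differentiation along (2) gives, between replacements,

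$$\dot V=-\beta_1V+k_\theta\sum_j\big(\|r_j\|^2-\|r_j-\mathcal G_j\tilde\theta\|^2\big)\le-\beta_1V+k_\theta M\bar r^2.$$

The function $V$ is continuous and $\bar r$ is nondecreasing, so integration yields (7). ∎

Theorem 1 identifies the limit of the estimator. In the following, $\nu(t)$ is the number of replacements up to time $t$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that the recorder has an age limit and that $\sup_k\|s_k\|<\infty$ almost surely. Then, almost surely, $\nu(t)=O((\log t)^C)$,*

$$\|\hat\Theta(t)-\Theta_*\|_F=O\Big(\sqrt{\frac{\log\log t}{\log t}}\Big),\tag{8}$$

*and*

$$2\gamma^2\le\liminf_{t\to\infty}\frac{\lambda(t)}{\sigma^2\log t}\le\limsup_{t\to\infty}\frac{\lambda(t)}{\sigma^2\log t}\le\frac{2M}{\operatorname{tr}\Sigma_{gg}^{-1}}.\tag{9}$$

*(b) Suppose that the recorder has an age limit and that $\limsup_k\|s_k\|/\sqrt{2\log k}\le\sigma\varrho$ almost surely, where $0\le\varrho<\gamma$. Then, almost surely,*

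$$\limsup_{t\to\infty}\|\hat\Theta(t)-\Theta_*\|_F\le\frac{\sqrt M\,c_*\varrho}{\gamma-\varrho}.\tag{10}$$

*(c) Suppose that the recorder is unrestricted and that $s_k$ is as in (b). Then, almost surely, either (10) holds or $\limsup_t\log(1+\nu(t))/\log t>0$.*

*Proof:* Apply Lemma 5 to the data divided by $\sigma$, along $N=2^r$. The exceptional probabilities are summable, so that almost surely only finitely many exceptional events occur.

For (a), select $b=\sqrt{\log\ell}$. Then $\Omega_N$ holds for all large $N$, and Lemma 5(c) gives $\log Z=O(\log\ell)$. The quantities $\nu$, $\lambda$, and $\bar r$ are nondecreasing, so the estimates extend from dyadic horizons to all large times. This proves the bound on $\nu$ and the lower bound in (9). It also gives $\bar r(t)=O(\sqrt{\log\log t})$ for $\Theta'=\Theta_*$, and (8) follows from (7).

The upper bound in (9) follows from

$$\lambda\operatorname{tr}\Sigma_{gg}^{-1}\le\sum_j\bar g_j^T\Sigma_{gg}^{-1}\bar g_j,\qquad\limsup_{k\to\infty}\frac{g_k^T\Sigma_{gg}^{-1}g_k}{2\sigma^2\log k}\le1.$$

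The second inequality is a consequence of the chi-squared tail bound and the Borel–Cantelli lemma.

For (b) and (c), select $b=\varrho'\sqrt{2\ell}$ with $\varrho<\varrho'<\gamma$. Again, $\Omega_N$ holds for all large $N$. Furthermore, $\log Z=o(\ell)$, either by Lemma 5(c) or because the second alternative in (c) fails. Hence,

$$\liminf_{t\to\infty}\frac{\sqrt{\lambda(t)}}{\sigma\sqrt{2\log t}}\ge\gamma-\varrho',\qquad\limsup_{t\to\infty}\frac{\bar r(t)}{\sigma\sqrt{2\log t}}\le c_*\varrho'.$$

Substituting into (7) and letting $\varrho'\downarrow\varrho$ along a sequence yields (10). ∎

The next theorem locates the transition from the true model to $\Theta_*$.

**Theorem 2.** *Let Assumption 1 hold for all small $\sigma$, with fixed $W$ and $\Sigma$, and let the recorder have a fixed age limit. Fix $\hat\theta(0)$, $\Gamma(0)$, and an initial stack with positive margin. Suppose that the initial entries and all the vectors $s_k$ satisfy $f=\Theta g$ and have norm at most $\bar s$.*

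*Fix $a>0$, and let $t=\exp(a/\sigma^2)$. With probability tending to one as $\sigma\to0$,*

$$\|\hat\Theta(t)-\Theta\|_F\le C'\sqrt{a/\lambda(0)},$$

*and, provided $a\ge2\bar s^2/\gamma^2$,*

$$\|\hat\Theta(t)-\Theta_*\|_F\le C'\bar s/\sqrt a.$$

*The constant $C'$ depends only on $M$, $\Sigma$, and $\Theta$.*

*Proof:* With probability tending to one, $\sigma\|\xi_k\|\le2\sqrt{a\|\Sigma\|}$ for all $k\le t/\Delta$. The first bound follows from (7) with $\Theta'=\Theta$.

For the second bound, apply Lemma 5 to the scaled data with $b=\bar s/\sigma$, at the horizons $\lfloor t/2\Delta\rfloor$ and $\lceil t/\Delta\rceil$. Since $\ell\sim a/\sigma^2$, both $b\le\ell/2$ and $\Omega_N$ hold for small $\sigma$. In the original units,

$$\sqrt{\lambda(t/2)}\ge\gamma\sqrt{2a}-\bar s-o(1),\qquad\bar r(t)\le c_*\bar s+o(1).$$

The claim follows from (7) with $\Theta'=\Theta_*$. ∎

Thus, the estimate is close to the plant for small $a$ and close to $\Theta_*$ for large $a$. In particular, the results are compatible with good performance in short simulations.

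## VI. Limiting Models

In this section, each noisy channel is corrupted by an independent copy of

$$\sigma\int h(t-\tau)\,d\mathcal W(\tau),\tag{11}$$

where $\mathcal W$ is a two-sided Wiener process and $h\in L^2$ is nonzero and supported in $[0,T_h]$. Let $\psi\triangleq\phi*h$.

### A. Noisy input and position measurements

**Theorem 3.** *Suppose that $p$ and $u$ are bounded and independent of the noise, and that all their channels are corrupted as in (11). Let $W\Delta\ge T_1+T_2+T_h$, let Assumption 2 hold, and let the recorder have an age limit. Then, for every $\sigma>0$, almost surely and at the rate in (8),*

$$\hat A_1\to-\omega_*^2I_n,\qquad\hat A_2\to0,\qquad\hat B\to0,\qquad\omega_*\triangleq\frac{\|\psi'\|_2}{\|\psi\|_2}.$$

*If $B$ is known and only $p$ is corrupted, the first two limits still hold.*

*Proof:* Let $\mathcal A_k$ be generated by the initial stack, the trajectories $p$ and $u$, and the Wiener increments up to time $k\Delta$. Let $s_k$ be the noise-free data point, which is bounded. The noise in $F$, $G$, $f$, and $U$ consists of Wiener integrals with kernels $\psi$, $\psi'$, $\psi''$, and $\psi$, respectively. These kernels are supported in $[0,W\Delta]$, which gives the independence required in Assumption 1.

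The function $\psi$ belongs to $H^2$ and has compact support. It is nonzero because the Fourier transform of $\phi$ has isolated zeros. Integration by parts gives

$$\int\psi\psi'=\int\psi'\psi''=0,\qquad\int\psi\psi''=-\|\psi'\|_2^2.$$

Hence,

$$\Sigma_{gg}=\operatorname{diag}\big(\|\psi\|_2^2I_n,\ \|\psi'\|_2^2I_n,\ \|\psi\|_2^2I_m\big),\qquad\Sigma_{fg}=\big[-\|\psi'\|_2^2I_n\ \ 0\ \ 0\big].$$

The claim follows from Theorem 1(a). If $B$ is known, the last block is absent. ∎

If $h\ge0$ and $T_h\to0$, then $\psi/\int h\to\phi$ in $H^1$. For $T_1\ge T_2$, the trapezoid $\phi$ satisfies

$$\|\phi'\|_2^2=2T_2,\qquad\|\phi\|_2^2=T_2^2(T_1-T_2/3),$$

which yields (1). For the window pairs $(0.9,0.5)$ and $(1,0.4)$ used in [1], the resulting values of $\omega_*^2$ are $60/11$ and $75/13$. Theorem 3 holds for every plant, whether or not the signals are persistently exciting.

### B. Position noise in a feedback loop

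Suppose now that only $p$ is corrupted and that $u$ is known exactly. The input is generated from the measured position and a bounded deterministic reference by a finite-dimensional, internally stabilizing, linear time-invariant controller.

Let $\Sigma^\infty$ be the stationary covariance of $(g,f)$ for $\sigma=1$ and zero reference. When $\Sigma^\infty_{gg}\succ0$, let $\Theta^\infty\triangleq\Sigma_{fg}^\infty(\Sigma_{gg}^\infty)^{-1}$. This matrix depends on neither the noise level nor the reference.

**Theorem 4.** *Suppose that $\Sigma_{gg}^\infty\succ0$, that Assumption 2 holds, and that the recorder has an age limit. There exist $C',c'>0$ such that, for all sufficiently large $W$ and every $\sigma>0$, almost surely,*

$$\limsup_{t\to\infty}\|\hat\Theta(t)-\Theta^\infty\|_F\le C'e^{-c'W}.$$

*Proof:* By internal stability,

$$z(t)=\bar z(t)+\sigma\int_{-\infty}^tH(t-\tau)\,d\mathcal W(\tau).$$

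Here $\bar z$ is the sum of the reference response and a transient, so it is bounded and $\mathcal A_0$-measurable. The tail $\int_T^\infty\|H\|^2$ decays exponentially in $T$.

Let $\xi_k$ be the part of the integral over $[(k-W)\Delta,k\Delta]$, and include the remainder in $s_k$. The remainder of the integral is Gaussian, and its covariance has norm $\varrho^2$, where $\varrho$ decays exponentially in $W$. The Borel–Cantelli lemma gives $\limsup_k\|s_k\|/\sqrt{2\log k}\le\sigma\varrho$.

Furthermore, $\|\Sigma-\Sigma^\infty\|=\varrho^2$. Hence, for large $W$, Assumption 1 holds, $\gamma$ is bounded away from zero, and $\Theta_*=\Theta^\infty+O(\varrho^2)$. The claim follows from (10). ∎

For example, let $n=m=1$ and $A_2\le0$, which includes the linearized inverted pendulum. Let the negative feedback be a stabilizing lead compensator with frequency response

$$K(i\omega)=k_c\frac{i\omega+\omega_1}{i\omega+\omega_2},\qquad0<\omega_1<\omega_2,\quad Bk_c>0.$$

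In the noise-driven loop, $F$ has a spectral density $\Phi$ that is positive almost everywhere, and $G=\dot F$, $U=-KF$, and $f=\ddot F$. The functions $1$, $i\omega$, and $K(i\omega)$ are linearly independent, so that $\Sigma_{gg}^\infty\succ0$. Moreover,

$$\mathbb E[(f-\Theta g)G]=\frac1{2\pi}\int\omega^2\Big(-A_2+\frac{Bk_c(\omega_2-\omega_1)}{\omega_2^2+\omega^2}\Big)\Phi(\omega)\,d\omega>0.$$

Since $\mathbb E[(f-\Theta^\infty g)G]=0$, it follows that $\Theta^\infty\ne\Theta$. For a sufficiently long pause, the asymptotic parameter error is therefore bounded away from zero, uniformly in $\sigma>0$.

## VII. Conclusion

This paper shows that singular value maximization with a pause and an age limit, started from a generic stack, eventually fits the Gaussian part of the data, provided that this part reaches every regressor direction and the rest is bounded. A reduction of the noise level postpones the effect but does not change the limit. By Lemma 6, the first bound in Theorem 2 persists if the recorder is switched off at the time considered there. Hence, recording should stop while $\sigma^2\log t$ is still small relative to $\lambda(0)$.

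Three cases are not resolved. For the unrestricted recorder, the second alternative in Theorem 1(c) has not been excluded. If $B$ is unknown and a bounded input is measured exactly, then $\Sigma_{gg}$ is singular and the analysis does not apply. Finally, recorders that purge the stack, require a fixed improvement factor, or stop maximizing at a target eigenvalue (cf. [6], [7], [14]) lie outside Definition 1.
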